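# How Hard Can Decidable Program Verification Modulo Axioms Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathur, Madhusudan and Viswanathan studied the verification of coherent programs modulo axioms. Each of their axiom sets gives a problem that is PSPACE-complete or undecidable, and their decidable cases can be combined. We show that neither pattern extends to finite sets of universal Horn axioms over a fixed finite signature. First, there are purely relational (EPR) Horn axioms with equality for which coherent verification is decidable, by finite automata, and arbitrarily hard. It is $d$-EXPSPACE-complete for any chosen $d\ge1$, and every decidable problem reduces in polynomial time to one of these verification problems. Second, using function symbols, we construct two Horn theories over disjoint signatures that each have a PSPACE-complete verification problem, while their union has an undecidable one. More generally, any nonempty downward closed family of combinations of finitely many theories can be made exactly the family of decidable ones. In all our examples, feasibility of a single execution is decidable in polynomial time, and checking coherence is in PSPACE.

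## 1 Introduction

Programs over infinite data domains can rarely be verified automatically. An exception is the class of *coherent* programs over uninterpreted functions [7,3]. Roughly, such a program never recomputes a term that it has discarded, and never makes an assumption that equates a discarded term with another term.

Mathur, Madhusudan and Viswanathan [8] extended coherence to data domains constrained by axioms. They obtained PSPACE-completeness for reflexivity, irreflexivity, symmetry, transitivity, strict orders, commutativity and idempotence, and for combinations of these. They also proved undecidability for associativity and for a set of EPR axioms.

These results suggest two general principles. The first is that whenever finite automata can recognize the feasible coherent executions, verification costs no more than it does for Boolean programs. The second is that decidable axiom sets can be combined, at least under the hypotheses of the Nelson–Oppen theorem [10].

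*We show that both principles fail, already for finite sets of universally quantified Horn axioms.*

### Main Contributions

Our first result (Theorem 1) concerns axioms over relations. For every space bound $T$ that satisfies a growth condition and a constructibility condition, we give a finite set of relational Horn axioms modulo which coherent verification is complete for space $T(n^{O(1)})$. The feasible coherent executions still form an effectively regular language. The bounds allowed include all iterated exponentials, and every computable function is dominated by one of them. So the PSPACE bound of [8] cannot be replaced by any computable bound covering all the EPR axioms to which its automata method applies. To our knowledge, no decidable case over a fixed signature was previously known to lie outside PSPACE.

Our second result (Theorem 2) concerns combinations. Given a nonempty downward closed family $\mathcal F$ of subsets of $\{1,\dots,d\}$, we construct finite Horn theories $\mathcal A_1,\dots,\mathcal A_d$, with function symbols, over disjoint signatures. Coherent verification modulo $\bigcup_{i\in I}\mathcal A_i$ is PSPACE-complete if $I\in\mathcal F$, and undecidable otherwise. All these theories are convex and stably infinite.

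In both results the difficulty lies in the upper bound. Horn axioms can easily describe a computation, but the program under verification may use their auxiliary symbols too. It can start the computation from a forged state and inspect the outcome. We give two ways to make this harmless. The constructions appear in the body of the paper, and complete proofs are in the appendices.

## 2 Illustrative Example

Consider the following axiom, which drives the EPR undecidability proof of [8]:
$$R(x,y)\wedge S(x,x')\wedge S(y,y')\to R(x',y').$$
The program below is coherent and has three variables. The symbols `next` and `Q` are uninterpreted.

```
assume(R(x,y));
while (Q(x)) { z := next(x); assume(S(x,z)); x := z }
while (Q(y)) { z := next(y); assume(S(y,z)); y := z }
assume(¬R(x,y))
```

An execution is feasible exactly when the two loops run a different number of times, which no finite automaton can check. Direct encodings of machines contain rules of this kind, for example to transfer one counter to another. Even if the machine always halts, a program can apply its rules to paths of its own.

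Now add an atom $L(x',y')$ to the body of the axiom, where no axiom derives $L$. Then $R$ spreads only to pairs that the program held in variables at the same time, and the long-range comparison disappears.

In Section 5 we treat $L$ as a *licence*, and grant it also to pairs involving one of about $T(k)$ special elements, where $k$ is the number of program variables. The axioms must do this without knowing $k$, and the mechanism that grants licences must itself withstand forged facts.

## 3 Preliminaries

### 3.1 Program Verification Modulo Axioms

For each set of axioms we fix a finite signature. It contains the symbols of the axioms and any further uninterpreted symbols, among them a unary function $\mathit{next}$ and a unary relation $Q$.

We use the while-programs of [8], over a set $V$ of $k$ variables. An *execution* is a word whose letters are $x:=y$, $x:=f(\mathbf z)$ and $\mathbf{assume}(c)$, where $c$ is $x=y$, $R(\mathbf z)$, or the negation of one of these. The complete executions of a program are accepted by a nondeterministic automaton of polynomial size.

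Each variable $x$ initially holds a constant $\widehat x$, and assignments compute ground terms. We write $\mathrm{Terms}(\rho)$ for the set of terms held at some time during $\rho$, and $\kappa(\rho)$ for the set of ground literals assumed. The execution is *feasible modulo* $\mathcal A$ if $\mathcal A\cup\kappa(\rho)$ is satisfiable.

As in [7], we make the test for a violated postcondition part of the program. *Coherent verification modulo* $\mathcal A$ then asks whether a given coherent program has no feasible complete execution.

### 3.2 Coherence Modulo Horn Axioms

A *Horn axiom* is a universally quantified implication whose body is a conjunction of atoms and whose head is a relational atom, an equality, or $\bot$. Let $\mathcal A^+$ omit the axioms with head $\bot$, and let $\kappa^+(\rho)$ omit the negative literals. Write $t\cong_\rho t'$ if $\mathcal A^+\cup\kappa^+(\rho)\models t=t'$. A term of $\mathrm{Terms}(\sigma)$ is *dropped* after $\sigma$ if no variable then holds a $\cong_\sigma$-equivalent term.

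**Definition 1 ([8]).** An execution is *coherent* if each of its prefixes $\sigma a$, where $a$ is a letter, satisfies two conditions.

- **Memoizing.** If $a$ is $x:=f(\mathbf z)$, the term it computes is not $\cong_\sigma$-equivalent to a term dropped after $\sigma$.
- **Early assumes.** If $a$ is an assumption, $t$ is dropped after $\sigma$, and $t'\in\mathrm{Terms}(\sigma)$, then $t\cong_{\sigma a}t'$ implies $t\cong_\sigma t'$.

A program is coherent if all its executions are.

**Remark.** In [8], equivalence is written as entailment from $\mathcal A\cup\kappa(\rho)$. For feasible $\rho$ this agrees with $\cong_\rho$, because the initial model of the positive part then satisfies the negative part too. Using the positive part, as [7] does, prevents an infeasible prefix from entailing all equations. Our results on verification also hold if coherence is demanded only of feasible prefixes, since our upper bounds use it only there.

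### 3.3 Rulers and Counter Machines

All our theories contain the *ruler axioms*:
$$S(x,y)\wedge S(x,y')\to y=y',\qquad S(x,y)\wedge S(x',y)\to x=x',\qquad Z(x)\wedge Z(y)\to x=y,\tag{1}$$
$$S(x,y)\wedge Z(y)\to\bot,\qquad E(x)\wedge S(x,y)\to\bot.\tag{2}$$

In a finite model, the *ruler* consists of the $Z$-element, if there is one, and its iterated $S$-successors. These elements are distinct, and we identify them with $0,\dots,\ell-1$, where $\ell$ is the *size* of the ruler. No $S$-edge enters or leaves the ruler. Only its last element can satisfy $E$, in which case the ruler is *closed*.

We run nondeterministic counter machines on the ruler, starting in a state $q_0$ with all counters $\mathbf h=(h_1,\dots,h_r)$ at $0$. An instruction is a triple $(q,\mathit{op}(\mathbf h,\mathbf h'),q')$. The atom $\mathit{op}$ is one of the following:

- an increment $S(h_j,h'_j)$ or a decrement $S(h'_j,h_j)$;
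- a test $Z(h_j)$, $E(h_j)$ or $K(h_i,h_j)$, where $K$ is a further binary relation.

Unchanged counters are represented by the same variable in $\mathbf h$ and $\mathbf h'$. An instruction can be taken only if its atom holds.

A finite set of Horn axioms is *ruler-based* if it consists of disjoint copies of (1) and (2), and of axioms whose head is $\bot$ or a relational atom not using a copy of $Z$, $S$ or $E$.

## 4 Automata for Coherent Executions

Fix a ruler-based set $\mathcal A$. The *base structure* $\mathcal B_\rho$ has universe $\mathrm{Terms}(\rho)/{\cong_\rho}$. Its facts are the positive relational assumptions of $\rho$, together with a fact $G_f([\mathbf t],[f(\mathbf t)])$ for each computed term $f(\mathbf t)$. Let $W_i$ be the set of its elements held in variables after $i$ steps, and put $W_{-1}=W_0$.

**Lemma 1.** *$\mathcal B_\rho$ is computable in polynomial time. The coherent executions over $V$ form an effectively regular language, and checking coherence of a program is in PSPACE.*

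**Lemma 2.** *If $\rho$ is coherent, then for every element $u$ of $\mathcal B_\rho$ the set $\{i\mid u\in W_i\}$ is an interval.*

Our automata for feasibility guess a finite structure piece by piece.

**Definition 2.** A *witness* for $\rho$ is a finite relational structure in which each $G_f$ is the graph of a partial function, together with valuations $\nu_0,\dots,\nu_{|\rho|}$ of $V$ that perform the assignments of $\rho$ and satisfy its assumptions. It has *width at most* $w$ if there are *bags* $B_0,\dots,B_{|\rho|}$, of at most $w$ elements each, such that:

- every element occurs in a nonempty interval of bags;
- the entries of every fact lie in a common bag;
- $B_i$ contains the values of $\nu_i$, and those of $\nu_{i-1}$ if $i>0$.

**Lemma 3.** *Fix a finite set $\Phi$ of universal relational sentences. There is a nondeterministic automaton whose accepting runs on $\rho$ describe exactly the witnesses for $\rho$ that satisfy $\Phi$ and have width at most $w$. Its states can be stored, and its transitions checked, in space polynomial in $k+w$.*

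**Lemma 4.** *Let $\Phi$ be a relational ruler-based set, with the same rulers as $\mathcal A$ and with no $G_f$ in a head. Suppose that every model of $\mathcal A$, with $G_f$ read as the graph of $f$, expands to a model of $\Phi$. Let $\mathcal M_\rho$ be the closure of $\mathcal B_\rho$ under the axioms of $\Phi$ with relational heads. If $\rho$ is feasible, then $\mathcal M_\rho$ is a witness for $\rho$ that satisfies $\Phi$.*

These lemmas are proved in Appendix A.

## 5 Axioms over Relations

### 5.1 Admissible Space Bounds

Call $T:\mathbb N\to\mathbb N$ *admissible* if:

- $T$ is nondecreasing, $T(n)\ge n$, and $T(n^2)\ge T(n)^2$ for $n\geq2$;
- some deterministic counter machine, started on $(n,0,\dots,0)$, halts, and the largest value its counters attain is $T(n)$.

The identity, the iterated exponentials and the tower function are admissible. Every computable $F$ is dominated by an admissible function. To see this, start a counter at $2$. For $i=0,\dots,n$, copy $i$ and compute $F(i)$, incrementing that counter at each step, and then square the counter. Take its final value as $T(n)$.

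Write $\mathrm{SPACE}(T(\mathrm{poly}))=\bigcup_c\mathrm{DSPACE}(T(n^c))$.

### 5.2 The Axioms

The *clock* is a counter machine with two phases. In the first phase it performs any number of the following rounds:

> Increment $h_1$ and copy it to $h_2$. While $h_2>0$, decrement $h_2$ and test $K(h_2,h_1)$.

In the second phase it runs the machine for $T$. Completing $n$ rounds certifies that $K(i,j)$ holds for all $i<j\le n$. No axiom will derive $K$, and a coherent program needs $n+1$ variables to assume such a clique. This is how the axioms measure the number of variables.

We write $\alpha\Rightarrow\beta$ for the *licensed* axiom $\alpha\wedge\bigwedge_{u,v}L(u,v)\to\beta$, where $u,v$ range over all variables of $\alpha$ and $\beta$. The set $\mathcal A_T$ consists of the ruler axioms and three further groups.

The first group grants licences:
$$L(x,x),\qquad L(x,y)\to L(y,x),\qquad Z(y)\to L(x,y),\tag{3}$$
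$$D(x,y)\wedge S(y,y')\to L(x,y').\tag{4}$$

The second runs the clock. It has an axiom (6) for each instruction $(q,\mathit{op},q')$, and an axiom (7) for each $q$ and $j$:
$$Z(z)\Rightarrow C_{q_0}(x,y,z,\dots,z),\tag{5}$$
$$C_q(x,y,\mathbf h)\wedge\mathit{op}(\mathbf h,\mathbf h')\Rightarrow C_{q'}(x,y,\mathbf h'),\tag{6}$$
$$C_q(x,h_j,\mathbf h)\Rightarrow D(x,h_j).\tag{7}$$

Thus each pair $(x,y)$ has its own run of the clock. If that run visits $y$, the licence of $x$ advances one step past $y$. The run needs licences only up to $y$, so the process sustains itself. A program can forge a clock state, but only for a pair $(x,y)$ that it holds, and it gains only that one step.

The third group uses the licensed part of the ruler as a tape. Fix a deterministic universal Turing machine $\mathcal U$ with one semi-infinite tape, which simulates each machine with a constant-factor overhead in space. Assume that $\mathcal U$ never leaves the tape and that it repeats halting configurations. An element $x$ names a configuration: $P_a(x,u)$ says that cell $u$ holds $a$, and $H_p(x,u)$ says that the head is on $u$ in state $p$. The axioms are
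$$S(u,v)\Rightarrow u<v,\qquad u<v\wedge S(v,v')\Rightarrow u<v',\tag{8}$$
$$N(x,x')\wedge H_p(x,u)\wedge P_a(x,u)\wedge\mathit{move}(u,u')\Rightarrow H_{p'}(x',u')\wedge P_{a'}(x',u),\tag{9}$$
$$N(x,x')\wedge H_p(x,u)\wedge P_a(x,v)\wedge(u<v\vee v<u)\Rightarrow P_a(x',v),\tag{10}$$
$$H_p(x,u)\Rightarrow\mathit{Busy}(x)\qquad\text{for non-accepting }p.\tag{11}$$

There is an axiom (9) for each transition from $(p,a)$ to $(p',a')$. Its atom $\mathit{move}(u,u')$ is $S(u,u')$, $S(u',u)$ or $u'=u$, according to the direction. Each of (9) and (10) abbreviates two Horn axioms.

**Theorem 1.** *For every admissible $T$, the finite set $\mathcal A_T$ of universal relational Horn axioms has the following properties.*

1. *Feasibility of a single execution is decidable in polynomial time, and checking coherence is in PSPACE.*
2. *For every $V$, the feasible coherent executions form an effectively regular language.*
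3. *Coherent verification is complete for $\mathrm{SPACE}(T(\mathrm{poly}))$ under polynomial-time reductions.*

*Proof sketch.* With $k$ variables, a genuine run of the clock stays within $0,\dots,T(k)$. Forged runs extend licences by one step only. Hence a feasible coherent execution has a witness of width $T(k)+O(k)$. Conversely, a program that assumes a clique on $m+1$ variables obtains a tape with cells $0,\dots,T(m)$. The full proof is in Appendix B. ∎

**Corollary 1.** *For every $d\ge1$, coherent verification modulo some finite set of universal Horn EPR axioms is $d$-EXPSPACE-complete. Every decidable language reduces in polynomial time to a decidable coherent verification problem modulo such a set.*

*Proof.* Take $T$ to be the $d$-fold exponential or, respectively, an admissible function that dominates a space bound for the language. ∎

## 6 Combining Axioms

### 6.1 Hiding a Computation

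Licences limit the size of a computation. With function symbols we can instead let it be unbounded, and place it on terms that the program has not computed.

Let $X\subseteq\mathbb N$ be decidable in deterministic linear space on binary inputs, and hence in logarithmic space on unary inputs. Deterministic two-way multihead automata accept exactly the deterministic logspace languages [5]. So there is a counter machine $\mathcal C_X$, without $K$-tests, that reaches a state $q_\bot$ exactly when the ruler is closed and its size is not in $X$. It first moves a counter to an $E$-element, and then uses the two ends of the ruler as end markers.

The set $\mathcal H_X$ consists of the ruler axioms and the following axioms. Here $f$ and $g$ are new function symbols, $\mathbf z=(z,\dots,z)$, and there is an axiom (13) for each instruction of $\mathcal C_X$.
$$Z(z)\to R_{q_0}(g(z,y,\mathbf z),\,y,\,\mathbf z),\tag{12}$$
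$$R_q(x,\,f(y,\mathbf h'),\,\mathbf h)\wedge\mathit{op}(\mathbf h,\mathbf h')\to R_{q'}(g(x,y,\mathbf h'),\,y,\,\mathbf h'),\tag{13}$$
$$R_{q_\bot}(x,y,\mathbf h)\to\bot.\tag{14}$$

The first argument of $R_q$ records the past of a run, and the second lists its future. A program that forges or inspects an $R_q$-fact must hold both arguments. It can therefore affect or observe only steps that it has itself written out as terms.

To make this precise, define a relational set $\Phi_X$. It contains the ruler axioms, and it contains (12) and (13) written with $G_f$ and $G_g$, so that they apply only when their terms are defined. It also contains the following axioms, for new relations $O_q$:
$$R_q(x,y,\mathbf h)\to O_q(y,\mathbf h),\qquad O_{q_\bot}(y,\mathbf h)\to\bot,\tag{15}$$
$$O_q(y',\mathbf h)\wedge G_f(y,\mathbf h',y')\wedge\mathit{op}(\mathbf h,\mathbf h')\to O_{q'}(y,\mathbf h').\tag{16}$$

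For finitely many such sets $X_i$, $i\in I$, let $\mathcal A$ be the union of copies of the $\mathcal H_{X_i}$ over disjoint signatures. Let $\Phi$ be the corresponding union of the $\Phi_{X_i}$. A witness is *good* if it satisfies $\Phi$ and, whenever its $i$-th ruler is closed, the size of that ruler is in $X_i$.

**Lemma 5.** *An execution with a good witness is feasible in an infinite model of $\mathcal A$. Conversely, if $\rho$ is feasible, then $\mathcal M_\rho$ is a good witness. If $\rho$ is also coherent, this witness has width at most $2k$.*

Let $J_m$ be the integer interval $[(2m)!,\,(2m+1)!]$, for $m\geq1$.

**Lemma 6.** *If infinitely many $J_m$ are contained in $\bigcap_{i\in I}X_i$, then coherent verification modulo $\mathcal A$ is PSPACE-complete.*

### 6.2 Prescribing the Decidable Combinations

**Theorem 2.** *Let $\mathcal F$ be a nonempty family of subsets of $\{1,\dots,d\}$ that is closed under subsets. There are finite sets $\mathcal A_1,\dots,\mathcal A_d$ of universal Horn axioms, with function symbols and over pairwise disjoint signatures, such that each union $\mathcal A_I=\bigcup_{i\in I}\mathcal A_i$ has the following properties.*

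1. *$\mathcal A_I$ is convex and stably infinite. Feasibility of a single execution is decidable in polynomial time, and checking coherence is in PSPACE.*
2. *If $I\in\mathcal F$, coherent verification modulo $\mathcal A_I$ is PSPACE-complete.*
3. *If $I\notin\mathcal F$, it is undecidable, even for programs with two variables and no equality tests.*

*Proof sketch.* Take $\mathcal A_i=\mathcal H_{X_i}$. For $I\in\mathcal F$, the sets $X_i$ with $i\in I$ share infinitely many intervals $J_m$. For any other $I$ they share only a sparse set, whose residues encode the halting problem. The full proof, with those of Lemmas 5 and 6, is in Appendix C. ∎

The family $\{\varnothing,\{1\},\{2\}\}$ gives two PSPACE-complete theories with an undecidable union. The family of all proper subsets shows that even the decidability of every smaller combination does not suffice.

## 7 Related Work

Coherence was introduced in [7] and extended to axioms in [8], which is the closest earlier work. Govind, Shoham and Gurfinkel [3] showed that the automaton of [7] is incorrect for non-unary functions, and gave another proof of decidability. We do not use that automaton. Mathur, Mestel and Viswanathan [9] study satisfiability for regular sets of formulas, with undecidability results for EPR and a decidable class of coherent formulas.

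The connection between coherence and path-width, expressed by Lemma 2, comes from [7,8]. Lemma 3 is standard dynamic programming over decompositions, in the tradition of Courcelle [2]. Licensed axioms are clique-guarded in the sense of Grädel [4]. What we add is a guard relation that grows by a controlled amount. The need to control a machine started in an arbitrary configuration recalls Hooper's work on immortality [6], and recording a derivation in a term is a familiar device of logic programming.

For quantifier-free satisfiability, decidable stably infinite theories over disjoint signatures can be combined [10]. The counterexamples in [1,12] involve a theory that is not stably infinite. The theories of Theorem 2 meet the Nelson–Oppen hypotheses, and the failure appears only with loops.

Vyalyi [13] proved a universality theorem for the problem of whether a regular language meets a fixed language. Rubtsov and Vyalyi [11] use languages that meet every infinite regular language, an idea related to Lemma 6. In those works the fixed language can be chosen freely. Here it must be the set of feasible executions of a finite Horn theory, all of whose symbols the program may use.

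## 8 Conclusions

Coherence bounds the width of what a program computes, but the axioms can still derive facts about arbitrarily many terms that the program no longer holds. For relational Horn axioms this leaves no computable bound on the cost of decidable verification. For Horn axioms with functions, it rules out a combination theorem based on decidability and the Nelson–Oppen hypotheses alone.

Our axioms are built for these purposes, and natural examples would be of interest. We also leave open whether disjoint combination can fail for universal Horn axioms without function symbols.

## A Proofs from Section 4

### A.1 Proof of Lemma 1

Call the axioms (1), and the functionality of the relations $G_f$, *dependencies*. Start with the computed terms and their facts. Merge terms assumed equal, and then merge elements as long as a dependency requires it. Every merge is entailed by $\mathcal A^+\cup\kappa^+(\rho)$. The result becomes a model of that set if we extend the functions arbitrarily and make all relations other than the copies of $Z,S,E$ full. So no further equality is entailed, and this polynomial-time procedure computes $\mathcal B_\rho$.

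We next describe a deterministic automaton for coherence. After a coherent prefix $\sigma$, call an element of $\mathcal B_\sigma$ *live* if a variable holds it. The automaton stores which variables hold the same element. It also stores the set of descriptions of all pairs of facts of $\mathcal B_\sigma$, equal or not. A description gives the two relation symbols, the equalities among the entries, and the identity of each live entry. There are polynomially many descriptions.

A step may add a fact on live elements, or merge two live elements. For $x:=f(\mathbf z)$, the fact added involves a new element, which counts as live. Both operations can be performed on the descriptions. Every violated dependency is visible in a description. If it demands a merge of two live elements, the automaton performs the merge and continues. Otherwise it rejects. When no violation remains, it updates the assigned variable, if any, and erases the identities of elements that have ceased to be live.

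If the automaton rejects, a dropped class has become equivalent to the new term or to another class, which violates Definition 1. If it does not, it has reached the base structure of the longer prefix without merging any dropped class, so Definition 1 holds for this step. States have polynomial size and transitions take polynomial time. A search of the product with the program therefore checks coherence in PSPACE. ∎

### A.2 Proof of Lemma 2

Let $\rho_j$ be the prefix of length $j$. Suppose $u\in W_i\setminus W_{i+1}$, and let $t\in u$ be held after $\rho_i$. Then $t$ is dropped after $\rho_{i+1}$.

By induction on $j\ge i+1$, the $\cong_{\rho_j}$-class of $t$ in $\mathrm{Terms}(\rho_j)$ stays the same, and no variable holds a member of it. Assumptions preserve this by early assumes, function applications by memoizing, and copies trivially. At the end of $\rho$ this class is $u$. Hence $u\notin W_j$ for all $j>i$. ∎

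### A.3 Proof of Lemma 3

The automaton guesses, in order, the substructures induced on the bags and the valuations. It checks that consecutive bags agree on their common elements, and it checks each letter within its bag. The structure described by the run is the union of these substructures.

Add the functionality axioms to $\Phi$, and let $b$ bound the number of variables in a sentence of $\Phi$. The automaton maintains the set of descriptions of all tuples of at most $b$ elements seen so far. A description gives the atomic type of the tuple, and the position of each entry that is still in the current bag. There are $O(w^b)$ descriptions.

When an element leaves, its position is erased. When an element enters, any fact relating it to older elements lies in the current bag, by the interval condition. So the new descriptions are determined by the old ones and the current bag. The automaton rejects if some type falsifies a sentence of $\Phi$. ∎

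### A.4 Proof of Lemma 4

Take a model in which $\rho$ is feasible, and expand it to a model of $\Phi$. Evaluation of terms is a homomorphism from $\mathcal B_\rho$ to this model, and it remains one as derived facts are added. A violation in $\mathcal M_\rho$ of a negative assumption, or of an axiom with head $\bot$, would therefore be a violation in the model. The dependencies hold in $\mathcal B_\rho$, and the closure adds no fact that they mention. The remaining axioms and assumptions hold by construction. ∎

## B Proof of Theorem 1

### B.1 Upper Bounds

Apply Lemma 4 with $\Phi=\mathcal A_T$. Conversely, a witness satisfying $\mathcal A_T$ yields a model once its partial functions are extended arbitrarily, since the axioms mention no functions. So $\rho$ is feasible exactly when $\mathcal M_\rho$ is such a witness. This can be checked in polynomial time, and with Lemma 1 it proves part 1.

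**Lemma 7.** *If $\rho$ is feasible and coherent, then $\mathcal M_\rho$ has width at most $T(k)+3k+2$.*

*Proof.* Say that two elements *meet* if some $W_i$ contains both. The entries of an assumed fact meet, and all facts for $Z$, $S$ and $K$ are assumed. We will use that finitely many pairwise intersecting intervals have a common point.

Suppose that the clock completes $n$ rounds on the ruler of $\mathcal M_\rho$. Then $0,\dots,n$ meet pairwise. By Lemma 2 they lie in a single $W_i$, so $n+1\le k$. Counter values are therefore at most $k$ in the first phase, including any unfinished round, and at most $T(k)$ in the second.

Let $U_0$ be the set of ruler elements at positions up to $T(k)+1$, and put
$$B_i=U_0\cup W_{i-1}\cup W_i\cup\{v\mid S(u,v)\text{ for some }u\in W_i\}.$$
These bags have the required size, by (1). An element of $U_0$ is in every bag. Any other element $v$ is in $B_i$ when $v\in W_{i-1}\cup W_i$, or when its unique predecessor, if it has one, is in $W_i$. Each condition defines an interval. The two intervals intersect because $v$ meets its predecessor, so their union is an interval.

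Every fact of $\mathcal B_\rho$ lies in a bag. We handle derived facts in four steps.

(a) *If $C_q(x,y,\mathbf h)$ holds, then $x$ and $y$ meet, or $(q,\mathbf h)$ is a reachable configuration of the clock.* Assumed facts satisfy the first alternative, and (5) gives the second. Axiom (6) preserves each alternative.

(b) *If $D(x,y)$ holds, then $x$ and $y$ meet, or $y$ is on the ruler at a position up to $T(k)$.* The fact is either assumed or derived by (7). In the latter case use (a) and the bound on the counters.

(c) *If $L(x,y)$ holds, then $x$ and $y$ share a bag.* This is true of assumed facts and is preserved by (3), since the $Z$-element is in every bag. Suppose that (4) derives $L(x,y')$ from $D(x,y)$. By (b), either $x,y\in W_i$ for some $i$, so that $x,y'\in B_i$, or $y'\in U_0$.

(d) Every other derived fact is the head of a licensed axiom. By (c), its entries share bags pairwise. Hence they lie in a common bag. ∎

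Take the automaton of Lemma 3 with $w=T(k)+3k+2$. It accepts only feasible executions, and it accepts all feasible coherent ones. Together with Lemma 1 this proves part 2.

For a program of size $n$, the product of this automaton with the program can be searched in nondeterministic space $T(n)^{O(1)}$. Savitch's theorem and the inequality $T(n)^2\le T(n^2)$ place verification in $\mathrm{SPACE}(T(\mathrm{poly}))$.

### B.2 Lower Bound

Fix a language in $\mathrm{SPACE}(T(\mathrm{poly}))$. From an instance we compute in polynomial time an input for $\mathcal U$ that is accepted exactly when the instance is not in the language. Since $T(p^2)\ge p\,T(p)$ for $p\ge2$, we can also compute a polynomially bounded $m\geq1$ such that the input has length at most $m$ and the head stays in cells $0,\dots,T(m)$.

Let $a_0\dots a_m$ be the input padded with blanks, and let $p_0$ be the initial state. Consider this program, in which the lines marked "for" are unrolled:

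```
assume(Z(c_0));  assume(H_{p_0}(row, c_0));
assume(S(c_i, c_{i+1}))        for 0 ≤ i < m;
assume(K(c_i, c_j))            for 0 ≤ i < j ≤ m;
assume(P_{a_i}(row, c_i))      for 0 ≤ i ≤ m;
end := c_m;
while (Q(end)) {
  z := next(end);  assume(S(end,z));  assume(P_blank(row,z));
  end := z }
while (Q(row)) {
  z := next(row);  assume(N(row,z));  assume(L(row,z));
  row := z;
  assume(¬H_p(row,end))        for all states p }
assume(¬Busy(row))
```

Every function application computes a new term, no equality is assumed, and no dependency is violated. By Appendix A.1, distinct computed terms are never equivalent. So the program is coherent.

A complete execution builds ruler positions $0,\dots,\lambda$ and rows $x_0,\dots,x_\tau$, for arbitrary $\lambda\ge m$ and $\tau\ge0$. We show that some such execution is feasible exactly when $\mathcal U$ accepts.

Suppose that $\mathcal U$ accepts at time $\tau$, and take $\lambda=T(m)+1$. On the computed terms, interpret $Z,S,E,K,N,Q$ by their assumed facts, and make $L$, $D$ and all $C_q$ full. Let $<$ be the order of the ruler. Let $H_p$, $P_a$ and $\mathit{Busy}$ describe the true configurations of $\mathcal U$ on the rows. All axioms and assumptions then hold.

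Conversely, suppose that a complete execution is feasible in some model, and put $\mu=\min(\lambda,T(m))$.

We first show by induction on $j\le\mu$ that $L(x,j)$ holds for every element $x$. For $j=0$ this is (3). Suppose it holds up to some $j<\mu$. Over $\mathbb N$, the run of the clock with $m$ rounds tests $K$ only on pairs for which it was assumed, and it attains the value $T(m)$. Cut this run at the first configuration in which a counter equals $j$. Until then all counters lie in $0,\dots,j$, so the atoms of the instructions hold in the model. By the induction hypothesis and (3), all pairs from $\{x,0,\dots,j\}$ are licensed. Hence (5) and (6) follow this run with parameters $(x,j)$. Now (7) gives $D(x,j)$, and (4) gives $L(x,j+1)$.

It follows that (8) derives $u<v$ for all positions $u<v\le\mu$. Since the program assumes $L(x_s,x_{s+1})$, the instances of (9)–(11) on these positions and on consecutive rows are licensed too.

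We now show by induction on $s\le\tau$ that the facts describing cells $0,\dots,\mu$ of the $s$-th configuration, including its head and state, hold at $x_s$, and that its head is left of $\lambda$. For $s=0$ this is assumed. If it holds for $s<\tau$, the next head position is at most $\lambda$ and at most $T(m)$, hence at most $\mu$. Axioms (9) and (10) then derive the next configuration at $x_{s+1}$. The assumptions $\neg H_p(\mathit{row},\mathit{end})$ exclude the head position $\lambda$.

Finally, $\neg\mathit{Busy}(x_\tau)$ and (11) show that $\mathcal U$ accepts. This proves part 3. ∎

## C Proofs from Section 6

### C.1 Proof of Lemma 5

Let $\mathcal M$ be a good witness with universe $U$. Add infinitely many new elements. Then complete all functions freely, by repeatedly giving each undefined application a new element as its value. The completion has the following property:

$(*)$ If an application has its value in $U$, then its arguments are in $U$ and it is defined in $\mathcal M$.

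Keep the facts of $\mathcal M$, and close the relations $R_q$ under (12) and (13). The copies have disjoint relations, so we may consider each separately. We prove by induction on derivations that every resulting fact $R_q(x,y,\mathbf h)$ satisfies:

(i) if $x\in U$, then the fact holds in $\mathcal M$;

(ii) either $(q,\mathbf h)$ is reachable by $\mathcal C_X$ on the ruler, or $O_q(y,\mathbf h)$ holds in $\mathcal M$.

Facts of $\mathcal M$ satisfy (i) trivially and (ii) by (15). A fact derived by (12) has the initial configuration. It satisfies (i) by $(*)$ and the version of (12) in $\Phi$.

Consider an application of (13). For (i), suppose $g(x,y,\mathbf h')\in U$. Then $x\in U$ by $(*)$, so the premise holds in $\mathcal M$ by induction. In particular $f(y,\mathbf h')\in U$. By $(*)$, both applications are defined in $\mathcal M$, and the version of (13) in $\Phi$ gives the conclusion in $\mathcal M$.

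For (ii), if the configuration of the premise is reachable, then so is that of the conclusion. Otherwise $O_q(f(y,\mathbf h'),\mathbf h)$ holds in $\mathcal M$. By $(*)$ this application of $f$ is defined in $\mathcal M$, so (16) gives $O_{q'}(y,\mathbf h')$.

As $\mathcal M$ is good, $q_\bot$ is unreachable and $O_{q_\bot}$ is empty. So (14) holds by (ii). By (i), no fact on $U$ has been added, so all assumptions still hold. The ruler axioms are unaffected. This is the required infinite model.

Conversely, let $\rho$ be feasible in a model of $\mathcal A$. Every model of $\mathcal A$ satisfies $\Phi$ when $O_q(y,\mathbf h)$ is read as $\exists x\,R_q(x,y,\mathbf h)$. By Lemma 4, $\mathcal M_\rho$ is a witness satisfying $\Phi$.

Suppose that one of its rulers is closed and has a forbidden size. Then there is a run $(q_0,\mathbf h_0),\dots,(q_s,\mathbf h_s)$ with $q_s=q_\bot$. Map it into the model by evaluation. There, choose $y_s$ arbitrarily and put $y_{j-1}=f(y_j,\mathbf h_j)$ for $j=s,\dots,1$. Axioms (12) and (13) give facts $R_{q_j}(x_j,y_j,\mathbf h_j)$ for suitable $x_j$, contradicting (14). So $\mathcal M_\rho$ is good.

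If $\rho$ is coherent, use the bags $W_{i-1}\cup W_i$. They satisfy the interval condition by Lemma 2, and they cover the facts of $\mathcal B_\rho$. The entries of a derived $R_q$-fact all occur in one $G_g$-fact. Those of an $O_q$-fact all occur in one $R_q$-fact or one $G_f$-fact. So every fact lies in a bag. ∎

### C.2 Proof of Lemma 6

Hardness follows from the simulation of Boolean programs [7], which uses only assignments and equality tests between variables. The axioms do not affect such programs, since they hold whenever all their relations are empty.

For the upper bound, take the automaton of Lemma 3 for $\Phi$ and $w=2k$. Let it also guess, for each $i\in I$, a marking of the elements of the $i$-th ruler. The marking is correct exactly when:

- every $Z$-element is marked, and marks are preserved along $S$ in both directions;
- the marked set is empty, or is $S$-connected and contains a $Z$-element.

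The first condition is universal. For the second, the automaton remembers whether it has seen a $Z$-element. It also remembers how the marked elements of the current bag are connected through the part already seen. A component that has left the bag cannot grow, so the automaton can check that there is at most one component. Finally, it remembers which rulers are closed.

Split the transitions so that each introduces at most one element, and take the product with the program. The result has at most $M$ states, where $M$ is exponential in the size of the program. On an accepting run, the size $\ell_i$ of the $i$-th ruler is the number of transitions that introduce an element with mark $i$. By Lemma 5, the program has a feasible complete execution exactly when some accepting run has $\ell_i\in X_i$ for every closed ruler $i$.

We claim that it suffices to find an accepting run in which every closed ruler has $\ell_i\in X_i$ *or* $\ell_i>M$. If $\ell_i>M$, two of the transitions counted by $\ell_i$ start in the same state. So the run contains a cycle that contributes to $\ell_i$. Choose one such cycle for each of these $i$, and insert $(2m)!$ further copies of each.

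The new run has the same last state, and hence the same closed rulers. Its sizes are $\ell_i+(2m)!\,p_i$, where $p_i\ge0$ is independent of $m$ and is positive whenever $\ell_i>M$. For all large $m$, every size with $p_i>0$ lies in $J_m$. Choose such an $m$ with $J_m\subseteq\bigcap_{i\in I}X_i$. The sizes with $p_i=0$ are unchanged and at most $M$, so they were already acceptable. This proves the claim.

A run as in the claim can be guessed in polynomial space, using counters that saturate at $M+1$. Testing $\ell_i\in X_i$ for $\ell_i\le M$ takes space $O(\log M)$. ∎

### C.3 Proof of Theorem 2

Fix an undecidable, recursively enumerable set $H\subseteq\mathbb N$ containing $0$, and a Turing machine that lists it in unary. For $m\ge1$, let $e_m$ be the last number listed within $m-1$ steps, or $0$ if there is none. Then $H=\{e_m\mid m\ge1\}$, we have $e_m<m$, and $e_m$ is computable in space $O(m)$.

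Write $\mathcal F=\{F_0,\dots,F_{s-1}\}$ and define
$$Y=\{(2m)!+2^{e_m}\mid m\ge1\},\qquad X_i=Y\cup\bigcup\{J_m\mid i\in F_{m\bmod s}\}.$$
Deciding $\ell\in X_i$ involves only those $m$ with $(2m)!\le\ell$, so it takes space $O(\log\ell)$. Let $\mathcal A_i$ be a copy of $\mathcal H_{X_i}$ over its own signature.

*Part 1.* Horn theories are convex, because satisfiable sets of ground literals have initial models modulo them. Every conjunction of ground literals can be assumed by an execution, so Lemma 5 gives stable infiniteness. It also reduces feasibility to checking that $\mathcal M_\rho$ is a good witness, which takes polynomial time. Lemma 1 covers coherence.

*Part 2.* If $I=F_j$, then $J_m\subseteq\bigcap_{i\in I}X_i$ whenever $m\equiv j\pmod s$. Apply Lemma 6.

*Part 3.* If $I\notin\mathcal F$, then $I$ is contained in no $F_j$. The intervals $J_m$ are pairwise disjoint, so $\bigcap_{i\in I}X_i=Y$.

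Since $2^m$ divides $(2m)!$ and $e_m<m$, the number $(2m)!+2^{e_m}$ is an odd multiple of $2^{e_m}$. Hence $e\in H$ exactly when $Y$ contains an odd multiple of $2^e$.

Let `step` stand for

```
z := next(x);  assume(S_i(x,z)) for all i ∈ I;  x := z
```

Given $e$, form the program

```
assume(Z_i(x)) for all i ∈ I;
step, written 2^e − 1 times;
while (Q(x)) { step, written 2^(e+1) times };
assume(E_i(x)) for all i ∈ I
```

It has two variables and no equality tests. It is coherent for the same reasons as the program of Appendix B.2.

A complete execution builds closed rulers of one common size, and the sizes that occur are exactly the odd multiples of $2^e$. Its base structure has no facts for any copy of $R_q$, $G_f$ or $G_g$, so it equals $\mathcal M_\rho$ and is a witness satisfying $\Phi$. By Lemma 5, the execution is feasible exactly when the common size lies in $Y$. The program therefore has a feasible complete execution if and only if $e\in H$. ∎
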